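\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Ass}[Thm]{Assumption}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Exa}[Thm]{Example}

\begin{document}

\title[Optimal tails of unbiased estimators]{Optimal tails of unbiased estimators of location and scale for the Cauchy and symmetric stable distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that, for a density comparable to $(1+|x|)^{-1-\alpha}$, no unbiased estimator of the location or the scale from $n$ observations has tail $o(t^{-n\alpha})$ when both parameters are unknown.
Hence the complex-valued geometric mean of a Cauchy sample has as many finite moments as an unbiased estimator can have.
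For the symmetric stable distribution of known index $0<\alpha<2$ and every $n\ge2$ with $n\alpha>1$, we construct an unbiased estimator of both parameters with tail $O(t^{-n\alpha})$, except when $n=2$ and $\alpha>1$, where we prove that none exists.
This determines the least sample size for unbiased estimation with finite variance.
For $\alpha\le 1$, translation-equivariant estimators need at least one more observation.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

For an integrable distribution, two observations suffice to estimate the location $\mu$ and the scale $\sigma$ without bias: one combines their arithmetic mean with their distance.
For heavy-tailed distributions these two statistics need not be integrable.
It is then unclear how many observations an unbiased estimator requires, and how light its tail can be.

Akaoka, Okamura and Otobe \cite{AOO1} found that two observations still suffice for the Cauchy distribution.
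If roots of negative numbers are taken in the upper half-plane, then the geometric mean
\[ G_n=\prod_{j=1}^n X_j^{1/n} \]
has expectation $\mu+\sigma i$ for every $n\ge2$.
It has finite moments of all orders below $n$.
In \cite{AOO3} they obtained the same properties for the power means with exponent in $(-1,0)$.
The unbiasedness comes from the Cauchy integral formula, and this argument is not available for the other stable distributions.

For symmetric stable samples with {\it known} location, normalized products of powers of $|X_j-\mu|$ are unbiased for powers of $\sigma$; see Li \cite{Li}.
An unknown location is usually removed by taking differences or other contrasts, as in Zolotarev \cite[Chapter 4]{Zol}.
We are not aware of earlier work that determines the least sample size, or the best possible tail, when both parameters are unknown.

We ask whether the integrability of $G_n$ can be improved, and whether it is peculiar to the Cauchy distribution.
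The answer to both questions is no.
For a density comparable to $(1+|x|)^{-1-\alpha}$, a short change of measure shows that no unbiased estimator has a finite moment of order $n\alpha$.
For translation-equivariant estimators the barrier is already at $(n-1)\alpha$, so contrasts cannot reach the first bound.
Our main result is that the first bound is nevertheless sharp for every non-Gaussian symmetric stable distribution and every $n\ge2$ with $n\alpha>1$, apart from the case $n=2$, $\alpha>1$.

Like $G_n$, our estimators vanish as soon as one observation is zero.
In place of the Cauchy integral formula, we use that the law of $\sum_j\xi_jX_j$ depends on the coefficients only through $\sum_j\xi_j$ and $\sum_j|\xi_j|^\alpha$.
The estimators have a closed form for $n=2$.
For $n\ge3$ they are defined by integrals, and we make no claim about their efficiency.

\subsection{Framework}

Let $\mathbb H$ be the upper half-plane.
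Following McCullagh \cite{McC} and \cite{AOO1}, we write $\theta=\mu+\sigma i\in\mathbb H$.
Under $P_\theta$, the variables $X_1,X_2,\dots$ are i.i.d.\ with density $\sigma^{-1}f((x-\mu)/\sigma)$, where $f$ is known.
We impose the following throughout.

\begin{Ass}\label{ass}
For some $\alpha>0$, the ratio of $f(x)$ to $w(x):=(1+|x|)^{-1-\alpha}$ is bounded above and below by positive constants.
\end{Ass}

\begin{Exa}
(i) The {\it symmetric stable distribution} of index $0<\alpha<2$ is defined by
\[ E_\theta\left[e^{i\xi X_1}\right]=\exp\left(i\mu\xi-\sigma^\alpha|\xi|^\alpha\right),\qquad \xi\in\mathbb R. \]
Its density is positive, continuous and asymptotic to a multiple of $|x|^{-1-\alpha}$ (see \cite[Chapter 2]{Zol}), so Assumption \ref{ass} holds.
The Cauchy distribution is the case $\alpha=1$.\\
(ii) Student's distribution with $\alpha$ degrees of freedom also satisfies Assumption \ref{ass}.
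\end{Exa}

An estimator is a Borel function $T$ of $X=(X_1,\dots,X_n)$.
The ratio of any two densities of the family is bounded, so the statement $T\in L^p$ does not depend on $\theta$.
We call $T$ {\it unbiased} for $\theta$ if $T\in L^1$ and $E_\theta[T]=\theta$ for all $\theta\in\mathbb H$.
Unbiasedness for $\mu$ or for $\sigma$ is defined in the same way, again over all of $\mathbb H$.
Let $\mathbf 1=(1,\dots,1)$.
An estimator of $\theta$ or $\mu$ is {\it translation-equivariant} if $T(x+m\mathbf 1)=T(x)+m$ for $m\in\mathbb R$.
For an estimator of $\sigma$ this term means $T(x+m\mathbf 1)=T(x)$.

\begin{Thm}[moments of unbiased estimators]\label{main}
Let $f$ be symmetric stable of index $0<\alpha<2$, and let $n\ge2$ and $p\ge1$.
An unbiased estimator of $\theta$ in $L^p$ exists if and only if
\[ p<\begin{cases} \alpha & \text{if $n=2$ and $\alpha>1$},\\ n\alpha & \text{otherwise}.\end{cases} \]
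The same criterion holds for estimators of $\mu$ alone and of $\sigma$ alone.
\end{Thm}

The letters $c$ and $C$ denote positive constants which may depend on $f$, $n$ and a fixed $\theta$, and may change between lines.
We write $y_+=\max\{y,0\}$.

Section 2 contains the lower bounds, and Section 3 the estimators attaining the order $t^{-n\alpha}$.
The exceptional case is settled in Section 4.
In Section 5 we deduce Theorem \ref{main}, compute least sample sizes, and return to the geometric mean.

\section{Lower bounds for unbiased estimators}

\begin{Thm}[lower bounds]\label{lower}
Suppose that Assumption \ref{ass} holds and that $T$ is a real-valued unbiased estimator of $\mu$ or of $\sigma$ from $n\ge1$ observations. Fix $\theta\in\mathbb H$.\\
(i) We have
\begin{equation}\label{stoploss}
E_\theta\left[(|T|-t)_+\right]\ge c\,t^{1-n\alpha},\qquad t\ge1.
\end{equation}
Consequently $n\alpha>1$, $T\notin L^{n\alpha}$ and $\limsup_{t\to\infty}t^{n\alpha}P_\theta(|T|>t)>0$.\\
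(ii) If $n\ge2$ and $T$ is translation-equivariant, then (i) holds with $n\alpha$ replaced by $(n-1)\alpha$.
\end{Thm}

Part (i) is a likelihood ratio argument in the spirit of Barankin \cite{Bar}.
For earlier work on the tails of equivariant estimators of location, see Jure\v{c}kov\'a \cite{Jur}.

\begin{proof}
It is enough to treat $\theta=i$.

(i) For $R\ge1$, the density of $X_1$ under $P_{R+Ri}$ or under $P_{Ri}$ is at most
\begin{equation}\label{ratio}
CR^{\alpha}(R+|x|)^{-1-\alpha}\le CR^\alpha w(x).
\end{equation}
Hence
\begin{equation}\label{change}
R=E_{R+Ri}[T]\le \frac R2+CR^{n\alpha}E_i\left[\left(|T|-\frac R2\right)_+\right],
\end{equation}
which is \eqref{stoploss} for $R=2t$.
The left side of \eqref{stoploss} tends to $0$, so $n\alpha>1$.
It would be $o(t^{1-n\alpha})$ if $P_i(|T|>t)=o(t^{-n\alpha})$, and in particular if $T\in L^{n\alpha}$.

(ii) Write $x=y+m\mathbf 1$ with $y_1=0$.
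First let $T$ estimate $\sigma$.
Then $T$ is a function of $(y_2,\dots,y_n)$, whose density at scale $R$ is
\[ q_R(y)=\int_{\mathbb R}\prod_{k=1}^n \frac1R f\left(\frac{y_k+m}{R}\right)dm. \]
Split the integral according to the index $j$ that minimizes $|y_j+m|$.
On the $j$-th part we have $|y_k+m|\ge|y_k-y_j|/2$ for all $k$.
Applying \eqref{ratio} to the factors with $k\ne j$ and integrating the remaining one, we obtain
\[ q_R(y)\le CR^{(n-1)\alpha}\sum_{j=1}^n\prod_{k\ne j}w(y_k-y_j),\qquad R\ge1. \]
Restricting the integral for $q_1$ to $|y_j+m|\le1$ gives $q_1(y)\ge c\prod_{k\ne j}w(y_k-y_j)$ for each $j$.
Thus $q_R\le CR^{(n-1)\alpha}q_1$, and \eqref{change} holds with $(n-1)\alpha$.

Next let $T$ estimate $\mu$.
Let $t\ge1$ and $y_2,\dots,y_n\in[6t,7t]$.
The intervals $\{|m|\le1\}$ and $\{|m+y_2|\le1\}$ are at distance at least $4t$, so $|T(y)+m|\ge2t$ throughout one of them.
On both of them $\prod_k f(y_k+m)\ge ct^{-(n-1)(1+\alpha)}$.
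Integration over $m$ and $y$ gives $P_i(|T|\ge2t)\ge ct^{-(n-1)\alpha}$, and hence the required inequality.
The consequences follow as in (i).
\end{proof}

\section{Unbiased estimators dominated by the geometric mean}

In this section $f$ is symmetric stable of index $0<\alpha<2$, and $n\ge2$.

\begin{Thm}[attainment of the lower bound]\label{upper}
Suppose that $n\alpha>1$, and that $n\ge3$ or $\alpha\le1$.
Then there is an unbiased estimator $T$ of $\theta$ such that
\[ |T(x)|\le C\prod_{j=1}^n|x_j|^{1/n},\qquad x\in\mathbb R^n, \]
and $P_\theta(|T|>t)=O(t^{-n\alpha})$ as $t\to\infty$ for every $\theta\in\mathbb H$.
\end{Thm}

We call a continuous function $K:\mathbb R^n\to\mathbb C$ a {\it kernel} if
\[ |K(x)|\le C\prod_{j=1}^n\min\{1,|x_j|\}. \]
Kernels form a vector space.
All our estimators have the form
\[ T_K(x):=\int_0^\infty K(vx)\,\frac{dv}{v^2}. \]

\begin{Lem}\label{kernel}
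For every kernel $K$, the function $T_K$ satisfies the two estimates in Theorem \ref{upper}.
If $n\alpha>1$, then
\begin{equation}\label{fubini}
E_\theta[T_K]=\int_0^\infty E_{v\theta}[K]\,\frac{dv}{v^2}.
\end{equation}
\end{Lem}

\begin{proof}
Let $a_1\le a_2$ be the two smallest of $|x_1|,\dots,|x_n|$.
We may assume $a_1>0$.
Keeping only the corresponding two factors, we bound $\int_0^\infty|K(vx)|v^{-2}dv$ by a multiple of
\[ M:=\int_0^\infty\min\{1,va_1\}\min\{1,va_2\}\frac{dv}{v^2}=a_1\left(2+\log\frac{a_2}{a_1}\right). \]
We have $M\le2\sqrt{a_1a_2}\le2\prod_j|x_j|^{1/n}$.
If $M>t$ and $e^k\le a_2/a_1<e^{k+1}$, then $a_1>t/(k+3)$ and $a_2>e^kt/(k+3)$.
Since $P_\theta(|X_1|>y)\le Cy^{-\alpha}$ for all $y>0$,
\[ P_\theta(M>t)\le Ct^{-n\alpha}\sum_{k\ge0}(k+3)^{n\alpha}e^{-k(n-1)\alpha}\le Ct^{-n\alpha}. \]
If $n\alpha>1$, then $M\in L^1$, and Fubini's theorem gives \eqref{fubini}.
\end{proof}

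It remains to find a kernel for which the right side of \eqref{fubini} is $\theta$.
For $\alpha=1$, take $K(x)=\prod_j(1-e^{ix_j})$.
Then $E_\theta[T_K]=\int_0^\infty(1-e^{iv\theta})^nv^{-2}dv$.
This is holomorphic on $\mathbb H$, and it is a positive constant times $\sigma$ at $\theta=\sigma i$.
So it is a non-zero constant times $\theta$, and Theorem \ref{upper} holds for $\alpha=1$.

\subsection{Three or more observations}

Let $n\ge3$ and $\alpha\ne1$.
For $\xi\in\mathbb R^n$, put
\[ \Phi(\xi)=(\lambda(\xi),s(\xi)):=\Big(\sum_j\xi_j,\ \sum_j|\xi_j|^\alpha\Big). \]
With $b:=\sigma^\alpha$, we have
\begin{equation}\label{cf}
E_\theta\left[e^{i\xi\cdot X}\right]=\exp\left(i\mu\lambda(\xi)-b\,s(\xi)\right).
\end{equation}
On $\Omega_n:=(\mathbb R\setminus\{0\})^n$, let
\[ u_j:=\frac{\partial s}{\partial\xi_j}=\alpha\,\mathrm{sign}(\xi_j)|\xi_j|^{\alpha-1}, \]
and let $e_r(\xi)$ be the $r$-th elementary symmetric polynomial of $u_1,\dots,u_n$, with $e_0=1$.
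Let $\Gamma_n:=\{\xi\in\Omega_n:\Phi(\xi)=(0,1)\}$.
At a point of $\Gamma_n$ the $u_j$ take both signs, so $\Phi$ is a submersion there.

\begin{Lem}\label{indep}
The functions $e_0,\dots,e_n$ are linearly independent on $\Gamma_n$.
\end{Lem}

\begin{proof}
Suppose that $\sum_rc_re_r=0$ on $\Gamma_n$.
We use induction on $n$.

Let $n=3$.
The symmetry $\xi\mapsto-\xi$ splits the relation into $c_0+c_2e_2=0$ and $c_1e_1+c_3e_3=0$.
As $e_3$ has no zeros, it suffices to show that neither $e_2$ nor $e_1/e_3$ is constant.
Put $q=\alpha-1\ne0$, and consider
\[ \xi=R\left(1-\frac t2,\,-1-\frac t2,\,t\right)\in\Gamma_3,\qquad R^{-\alpha}=2+t^\alpha+O(t^2), \]
as $t\to+0$.
Then
\[ u_1u_2=-\alpha^2R^{2q}(1+O(t^2)),\quad u_1+u_2=-\alpha R^qqt(1+O(t^2)),\quad u_3=\alpha R^qt^q, \]
and $R^{2q}=2^{-2q/\alpha}\left(1-(q/\alpha)t^\alpha+o(t^\alpha)\right)$.
With $\kappa=-\alpha^22^{-2q/\alpha}$, this gives
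\begin{align*}
e_2&=u_1u_2+u_3(u_1+u_2)=\kappa\left(1+\frac{q^2}{\alpha}t^\alpha+o(t^\alpha)\right),\\
\frac{e_1}{e_3}&=\frac1{u_1u_2}\left(1+\frac{u_1+u_2}{u_3}\right)=\frac1\kappa\left(1+\frac q\alpha t^\alpha-qt^{2-\alpha}+o(t^\alpha+t^{2-\alpha})\right).
\end{align*}
Since $\alpha\ne2-\alpha$, neither is constant.

Let $n\ge4$.
Write $\xi=(\xi',\xi_n)$ and $\sum_rc_re_r(\xi)=A(\xi')+u_nB(\xi')$, where $A$ is smooth on $\Omega_{n-1}$ and $B=\sum_{r=0}^{n-1}c_{r+1}e_r$.
Fix $\xi'\in\Gamma_{n-1}$.
Since $\Phi$ is a submersion at $\xi'$, for small $t\ne0$ there is $\xi'_t$ with $(\xi'_t,t)\in\Gamma_n$ and $\xi_t'-\xi'=O(|t|+|t|^\alpha)$.
Subtracting the relations at $t>0$ and at $-t$, we get
\[ \alpha t^{\alpha-1}\left(B(\xi'_t)+B(\xi'_{-t})\right)=A(\xi'_{-t})-A(\xi'_t)=O(t+t^\alpha)=o(t^{\alpha-1}). \]
Hence $B(\xi')=0$.
The induction hypothesis gives $c_1=\dots=c_n=0$, and then $c_0=0$.
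\end{proof}

Let $\mathcal B$ be the class of compactly supported integrable functions whose distributional derivatives of order at most $n$ are finite measures.
By the Leibniz and chain rules, it is preserved by multiplication by smooth functions and by smooth changes of variables.
For a compactly supported function or measure $h$ in the variables $(\lambda,s)$, we write
\[ \mathcal L[h](\theta):=\iint e^{i\mu\lambda-bs}\,h(\lambda,s)\,d\lambda\,ds. \]

\begin{Prop}\label{realize}
There are bounded open intervals $I\ni0$ and $J\ni1$, $J\subset(0,\infty)$, with the following property.
For all $h_0,h_n\in\mathcal B$ supported in $I\times J$, there is a kernel $K$ such that
\[ E_\theta[K]=\mathcal L\left[\partial_\lambda^nh_0+\partial_s^nh_n\right](\theta),\qquad\theta\in\mathbb H. \]
\end{Prop}

\begin{proof}
By Lemma \ref{indep}, there are $\xi^0,\dots,\xi^n\in\Gamma_n$ for which the matrix $(e_r(\xi^l))_{r,l}$ is invertible.
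For small $I,J$ and a small ball $V$ about $0\in\mathbb R^{n-2}$, choose diffeomorphisms $\Psi_l$ from $I\times J\times V$ onto open subsets of $\Omega_n$ with
\[ \Psi_l(0,1,0)=\xi^l,\qquad\Phi(\Psi_l(\lambda,s,y))=(\lambda,s). \]
Let $\varphi\in C_c^\infty(V)$ be a probability density, and put
\[ m_{rl}(\lambda,s):=\int_V e_r(\Psi_l(\lambda,s,y))\varphi(y)\,dy. \]
After shrinking $I$, $J$ and the support of $\varphi$ towards $0$, $1$ and $0$, the smooth matrix $(m_{rl})$ is invertible on $I\times J$.

Set $h_1=\dots=h_{n-1}=0$, and define $g_0,\dots,g_n\in\mathcal B$ by $\sum_lm_{rl}g_l=h_r$ for $0\le r\le n$.
Let $\rho(\xi)d\xi$ be the sum over $l$ of the images of $g_l(\lambda,s)\varphi(y)\,d\lambda\,ds\,dy$ under $\Psi_l$.
Then $\rho\in\mathcal B$, its support lies in $\Omega_n$, and
\begin{equation}\label{dual}
\int e_r(\xi)\,e^{i\mu\lambda(\xi)-bs(\xi)}\rho(\xi)\,d\xi=\mathcal L[h_r](\theta),\qquad0\le r\le n.
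\end{equation}
Define
\[ K(x):=\int e^{i\xi\cdot x}\,(\partial_1\cdots\partial_n\rho)(d\xi). \]
Integration by parts in the variables $\xi_j$ with $|x_j|<1$ shows that $K$ is a kernel.
The function \eqref{cf} is smooth on $\Omega_n$, and $u_j$ depends only on $\xi_j$.
So Fubini's theorem and integration by parts in all variables give
\[ E_\theta[K]=\int\prod_{j=1}^n(bu_j-i\mu)\;e^{i\mu\lambda(\xi)-bs(\xi)}\rho(\xi)\,d\xi. \]
The product equals $\sum_rb^r(-i\mu)^{n-r}e_r(\xi)$.
By \eqref{dual},
\[ E_\theta[K]=(-i\mu)^n\mathcal L[h_0](\theta)+b^n\mathcal L[h_n](\theta)=\mathcal L\left[\partial_\lambda^nh_0+\partial_s^nh_n\right](\theta).\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper} for $n\ge3$ and $\alpha\ne1$]
(1) We construct a kernel for $\sigma$.
Take $\chi\in C_c^\infty(I)$ equal to $1$ near $0$, and let $A(\lambda)=\chi(\lambda)\lambda_+^{n-1}/(n-1)!$.
Then $A^{(n)}=\delta_0+B$ with $B\in C_c^\infty(I)$.
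Take a probability density $\eta\in C_c^\infty(J)$, and put
\[ h_0=A(\lambda)\eta^{(n)}(s),\qquad h_n=-B(\lambda)\eta(s). \]
These belong to $\mathcal B$, and $\partial_\lambda^nh_0+\partial_s^nh_n=\delta_0\otimes\eta^{(n)}$.
Proposition \ref{realize} gives a kernel $K_\sigma$ with
\[ E_\theta[K_\sigma]=\sigma^{n\alpha}\int e^{-\sigma^\alpha s}\eta(s)\,ds. \]
Since $n\alpha>1$, \eqref{fubini} yields
\[ E_\theta[T_{K_\sigma}]=c_*\sigma,\qquad c_*:=\frac1\alpha\,\Gamma\left(n-\frac1\alpha\right)\int s^{1/\alpha-n}\eta(s)\,ds>0. \]

(2) We construct a kernel for $\mu$.
Monomials are linearly independent on every interval, so there are $A_1\in C_c^\infty(I)$ and $A_2\in C_c^\infty(J)$ with
\[ \int\lambda^kA_1(\lambda)\,d\lambda=\delta_{k1},\qquad\int s^kA_2(s)\,ds=\delta_{k0},\qquad0\le k<n. \]
Let $F=\mathcal L[A_1\otimes A_2]$.
It is bounded, and $F(v\theta)/v\to i\mu$ as $v\to+0$.
Integration by parts gives
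\[ \frac{d}{dv}\frac{F(v\theta)}{v}=-\frac{\mathcal L[h](v\theta)}{v^2},\qquad h:=\left((\lambda A_1)'+A_1\right)\otimes A_2+\alpha A_1\otimes(sA_2)'. \]
For $0\le k<n$, the $k$-th moments of $(\lambda A_1)'+A_1$ and of $(sA_2)'$ are $(1-k)\delta_{k1}=0$ and $-k\delta_{k0}=0$.
Hence these two functions are $n$-th derivatives of functions in $C_c^\infty(I)$ and $C_c^\infty(J)$ respectively.
Proposition \ref{realize} gives a kernel $K_\mu$ with $E_\theta[K_\mu]=\mathcal L[h](\theta)$.
By \eqref{fubini},
\[ E_\theta[T_{K_\mu}]=-\int_0^\infty\frac{d}{dv}\frac{F(v\theta)}{v}\,dv=i\mu. \]

The kernel $K=-iK_\mu+(i/c_*)K_\sigma$ satisfies $E_\theta[T_K]=\theta$, and Lemma \ref{kernel} completes the proof.
\end{proof}

\subsection{Two observations}

The remaining case of Theorem \ref{upper} is $n=2$ and $1/2<\alpha<1$.
As $2^\alpha<2$, there is a unique $\gamma\in(0,1)$ with $(2+\gamma)^\alpha+\gamma^\alpha=2$.
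Let $\beta=2+\gamma$ and
\[ y_0=x_1+x_2,\qquad y_1=\beta x_1-\gamma x_2,\qquad y_2=\beta x_2-\gamma x_1. \]
By \eqref{cf}, these three linear forms have the same law under every $P_\theta$.
Identically distributed linear forms are a classical tool in characterization problems; see \cite{KLR}.
Put $\ell(y)=y\log|y|$, $\ell(0)=0$, and $\Lambda=\ell(\beta)-\ell(\gamma)>0$.

\begin{Prop}[closed forms]\label{two}
Let $n=2$ and $1/2<\alpha<1$.
Then
\begin{align*}
\widehat\mu&=\frac{x_1+x_2}{2}+\frac{2\ell(y_0)-\ell(y_1)-\ell(y_2)}{2\Lambda},\\
\widehat\sigma&=\frac{\pi\alpha}{2^{2+1/\alpha}\,\gamma\,\Gamma(-1/\alpha)}\Big(|y_1|+|y_2|-2|y_0|-2\gamma|x_1-x_2|\Big)
\end{align*}
are unbiased for $\mu$ and $\sigma$, and each is of the form $T_K$ for a kernel $K$.
\end{Prop}

\begin{proof}
Let $N(x)=e^{iy_1}+e^{iy_2}-2e^{iy_0}$, so that $E_\theta[N]=0$.
Let
\[ k(t):=N(t,0)=N(0,t)=e^{i\beta t}+e^{-i\gamma t}-2e^{it}, \]
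and define
\[ K_1(x)=\mathrm{Im}\left(N(x)-k(x_1)-k(x_2)\right),\qquad K_2(x)=\mathrm{Re}\left(k(x_1-x_2)-N(x)\right). \]
Both vanish on the two axes and are bounded together with their derivatives.
Hence they are kernels.

We use Frullani's formula: if $F$ is continuous on $[0,\infty)$, $F(v)=O(1/v)$ at infinity, $\sum_ja_j=0$ and $b_j>0$, then
\[ \int_0^\infty\sum_ja_jF(b_jv)\frac{dv}v=-F(0)\sum_ja_j\log b_j. \]
Since $y_1+y_2=2y_0$ and $\beta-\gamma=2$, the choice $F(v)=(\sin v)/v$ gives $T_{K_1}=2\Lambda\widehat\mu$.
The choice $F(v)=e^{-(\sigma v)^\alpha}\sin(\mu v)/v$, together with \eqref{fubini}, gives
\[ E_\theta[T_{K_1}]=-2\int_0^\infty\left(\beta F(\beta v)-\gamma F(\gamma v)-2F(v)\right)\frac{dv}v=2\Lambda\mu. \]

From $\int_0^\infty(1-\cos vy)v^{-2}dv=\pi|y|/2$ and $\beta+\gamma-2=2\gamma$, we get
\[ T_{K_2}=\frac\pi2\Big(|y_1|+|y_2|-2|y_0|-2\gamma|x_1-x_2|\Big). \]
For $1<1/\alpha<2$ and $a>0$, we have $\int_0^\infty(e^{-az}-1+az)z^{-1-1/\alpha}dz=\Gamma(-1/\alpha)a^{1/\alpha}$.
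We substitute $z=(\sigma v)^\alpha$ in \eqref{fubini} and use $\beta^\alpha+\gamma^\alpha=2$ to obtain
\[ E_\theta[T_{K_2}]=\frac\sigma\alpha\int_0^\infty\left(e^{-2\beta^\alpha z}+e^{-2\gamma^\alpha z}-2e^{-2z}\right)\frac{dz}{z^{1+1/\alpha}}=\frac{2^{1+1/\alpha}\gamma\,\Gamma(-1/\alpha)}{\alpha}\,\sigma.\qedhere \]
\end{proof}

With Lemma \ref{kernel}, this finishes the proof of Theorem \ref{upper}.

\section{Uniqueness for two observations with finite mean}

For $\alpha>1$, the function $|\xi|^\alpha$ is strictly convex, and linear forms like $y_1$ and $y_2$ do not exist.
We show that there is no substitute for them.

\begin{Thm}[completeness]\label{complete}
Let $f$ be symmetric stable of index $1<\alpha<2$.
Suppose that $N(x_1,x_2)$ is symmetric, $N\in L^1$, and $E_\theta[N]=0$ for all $\theta\in\mathbb H$.
Then $N=0$ almost everywhere.
\end{Thm}

In other words, the order statistic of two observations is complete.
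See Mattner \cite{Mat} for complete order statistics in other parametric models.

\begin{proof}
Write $\widehat g(\xi)=\int e^{i\xi x}g(x)dx$, and let $\mathcal S_0$ be the set of Schwartz functions $g$ with $\widehat g\in C_c^\infty(\mathbb R\setminus\{0\})$.
If $A\in L^1(w\,dx)$ and $\int Ag=0$ for all $g\in\mathcal S_0$, then the Fourier transform of $A$ is supported at $0$, so $A$ is a polynomial.
Since $\alpha<2$, it is affine.
We use this fact several times.

(1) We pass to complex scales.
For $\mathrm{Re}(b)>0$, define $f_b$ by $\widehat{f_b}(\xi)=e^{-b|\xi|^\alpha}$.
For each $\delta>0$, we claim that
\begin{equation}\label{complexb}
|f_b(x)|\le C_\delta(1+|b|)^3w(x),\qquad\mathrm{Re}(b)\ge\delta.
\end{equation}
Indeed, $|f_b|\le C_\delta$.
For $0\le j\le3$, the $j$-th derivative of $e^{-b|\xi|^\alpha}-e^{-\xi^2}$ is bounded by $C_\delta(1+|b|)^3|\xi|^{\alpha-j}$.
In a smooth dyadic decomposition of this function, the piece at $|\xi|\approx2^k$ therefore has inverse Fourier transform bounded by
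\[ C_\delta(1+|b|)^3\,2^{k(1+\alpha)}\min\{1,(2^k|x|)^{-3}\}. \]
Summing over $k\in\mathbb Z$ gives \eqref{complexb}.
By analytic continuation from $b=\sigma^\alpha$,
\begin{equation}\label{nullb}
\iint N(x)f_b(x_1-\mu)f_b(x_2-\mu)\,dx=0,\qquad\mu\in\mathbb R,\ \mathrm{Re}(b)>0.
\end{equation}

(2) Let $g_1,g_2\in\mathcal S_0$ and $g=g_1\otimes g_2+g_2\otimes g_1$.
We claim that $\widehat g=h\circ\Phi$ for some $h\in C_c^\infty(\mathbb R^2)$, where $\Phi=(\lambda,s)$ is as in Section 3.
For fixed $\lambda$, $s$ is an even, strictly convex function of $\xi_1-\xi_2$.
Thus the proper map $\Phi$ identifies a point only with its transpose.
Off the axes and the diagonal, $\Phi$ is a local diffeomorphism.
Near a non-zero point of the diagonal we use Whitney's theorem \cite{Whi}: a smooth function that is even in one variable is a smooth function of the square of that variable and of the other variables.
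So $\widehat g$ and $s$ are smooth functions of $(\lambda,(\xi_1-\xi_2)^2)$ there, and the derivative of $s$ in the second variable is positive.
Near the axes, $\widehat g$ vanishes.
Hence $h$ exists locally, and a partition of unity proves the claim.

Fourier inversion for $e^sh(\lambda,s)$ gives a Schwartz function $H$ with
\[ h(\lambda,s)=\iint e^{i\mu\lambda-(1+i\tau)s}H(\mu,\tau)\,d\mu\,d\tau. \]
Therefore
\[ g(x)=\iint f_{1+i\tau}(x_1-\mu)f_{1+i\tau}(x_2-\mu)H(\mu,\tau)\,d\mu\,d\tau. \]
By \eqref{complexb} and $w(x-\mu)\le(1+|\mu|)^{1+\alpha}w(x)$, we may integrate this against $N$ and use \eqref{nullb}.
As $N$ is symmetric, we obtain
\begin{equation}\label{tensor}
\iint N(x)g_1(x_1)g_2(x_2)\,dx=0,\qquad g_1,g_2\in\mathcal S_0.
\end{equation}

(3) Let $\Pi$ be the projection of $L^1(w\,dx)$ onto the affine functions that preserves the moments of order $0$ and $1$ over $[0,1]$.
Let $\Pi_j$ denote its action in $x_j$.
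By \eqref{tensor}, $\int N(x_1,\cdot)g_1(x_1)dx_1$ is affine for each $g_1\in\mathcal S_0$.
So the integral of $(1-\Pi_2)N$ against any bounded compactly supported function of $x_2$ annihilates $\mathcal S_0$, and is affine in $x_1$.
Hence $(1-\Pi_1)(1-\Pi_2)N=0$.
By symmetry,
\[ N(x)=A(x_1)+A(x_2)+x_2B(x_1)+x_1B(x_2) \]
for some $A,B\in L^1(w\,dx)$.
The hypothesis now reads
\begin{equation}\label{AB}
E_\theta[A(X_1)]+\mu E_\theta[B(X_1)]=0.
\end{equation}

Let $g\in\mathcal S_0$ and $b=\sigma^\alpha$.
Integrate \eqref{AB} in $\mu$ against the Schwartz function with Fourier transform $e^{b|\xi|^\alpha}\widehat g(\xi)$.
This gives
\[ \int A(x)g(x)\,dx+\int B(x)\,xg(x)\,dx+b\int B(x)g^*(x)\,dx=0, \]
where $\widehat{g^*}(\xi)=-i\alpha\,\mathrm{sign}(\xi)|\xi|^{\alpha-1}\widehat g(\xi)$.
Since $b>0$ is arbitrary and $g\mapsto g^*$ is a bijection of $\mathcal S_0$, $B$ is affine.
Since $xg\in\mathcal S_0$, $A$ is then affine too.
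Thus $N=c_0+c_1(x_1+x_2)+c_2x_1x_2$.
Its expectation is $c_0+2c_1\mu+c_2\mu^2$, so $N=0$.
\end{proof}

Whenever $\alpha>1$ and $f$ is even,
\[ T_0(x_1,x_2):=\frac{x_1+x_2}2+i\,\frac{|x_1-x_2|}{E_i[|X_1-X_2|]} \]
is unbiased for $\theta$.
Each of its real and imaginary parts is in $L^p$ exactly when $p<\alpha$.
In the stable case, Theorem \ref{complete} says that $T_0$ is the only symmetric unbiased estimator, up to null sets.
The next example shows that the tail index alone does not force this.

\begin{Exa}\label{student}
Let $f$ be Student's density with $1<\alpha\le3/2$ degrees of freedom.
We adapt the rotation argument of McCullagh \cite{McC}.
In the variables $\zeta_j=(x_j-\theta)/(x_j-\overline\theta)$, the measure $|x_1-x_2|^{\alpha-1}P_\theta(dx_1dx_2)$ is a multiple of $|\zeta_1-\zeta_2|^{\alpha-1}|d\zeta_1||d\zeta_2|$.
This is invariant under $(\zeta_1,\zeta_2)\mapsto(\omega\zeta_1,\omega\zeta_2)$ for $|\omega|=1$.
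For $\xi_1,\xi_2\ge0$, the rotated function $e^{i\xi\cdot x}$ extends to a bounded holomorphic function of $\omega$ in the unit disc, with value $e^{i(\xi_1+\xi_2)\theta}$ at $\omega=0$.
So, under the normalized measure, $x_1$, $x_2$ and $(x_1+x_2)/2$ all have the Cauchy distribution with parameter $\theta$.

The function $g(t)=|t|^{1-\alpha}T_0(t,0)/(2^{\alpha-1}-1)$ is homogeneous of degree $2-\alpha<1$, so it is integrable for that distribution.
Hence
\[ T(x)=T_0(x)+|x_1-x_2|^{\alpha-1}\left(g(x_1)+g(x_2)-2g\left(\frac{x_1+x_2}2\right)\right) \]
is unbiased for $\theta$.
It is continuous, homogeneous of degree $1$, and zero on the axes.
Near the non-zero points of the axes it is H\"older continuous of order $2-\alpha\ge1/2$.
Thus $|T(x)|\le C|x_1x_2|^{1/2}$, and $T\in L^p$ for every $p<2\alpha$.
\end{Exa}

\section{Point estimation for parameters of the symmetric stable distribution}

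Classical estimators for stable parameters use sample quantiles \cite{FR}, the empirical characteristic function \cite{Pre}, or logarithmic moments \cite[Chapter 4]{Zol}.
They are justified mainly by their behavior in large samples.
For the Cauchy distribution, the maximum likelihood estimator is unbiased for $n\ge3$ \cite{McC}, and one-step estimators built from quasi-arithmetic means are asymptotically efficient \cite{AOO2}.
Our results concern each fixed sample size.

\begin{proof}[Proof of Theorem \ref{main}]
Outside the case $n=2$, $\alpha>1$, necessity is Theorem \ref{lower} (i) and sufficiency is Theorem \ref{upper}.
Let $n=2$ and $\alpha>1$.
For $p<\alpha$ we use $T_0$.
Conversely, let $T\in L^p$ be unbiased for $\mu$ or for $\sigma$.
Its symmetrization is in $L^p$, and equals $\mathrm{Re}(T_0)$ or $\mathrm{Im}(T_0)$ by Theorem \ref{complete}.
Hence $p<\alpha$.
\end{proof}

\begin{Cor}[least sample size]\label{size}
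Let $f$ be symmetric stable of index $0<\alpha<2$, and let $p\ge\max\{1,\alpha\}$.\\
(i) The least $n$ for which $\theta$ has an unbiased estimator in $L^p$ is
\[ n_p=\begin{cases}\lfloor p/\alpha\rfloor+1&\text{if }\alpha\le1,\\ \max\{3,\lfloor p/\alpha\rfloor+1\}&\text{if }\alpha>1.\end{cases} \]
(ii) If $\alpha\le1$ and $n=n_p$, then no such estimator is translation-equivariant.\\
(iii) There are unbiased estimators $U_n\in L^p$, $n\ge n_p$, which converge to $\theta$ almost surely and in $L^p$.
\end{Cor}

\begin{proof}
Theorem \ref{lower} (i) excludes $n=1$, and then (i) follows from Theorem \ref{main}.
For $\alpha\le1$ we have $(n_p-1)\alpha\le p$, so (ii) follows from Theorem \ref{lower} (ii).
For (iii), take an estimator as in (i), and let $U_n$ be its average over all ordered choices of $n_p$ distinct observations among $X_1,\dots,X_n$.
This is a reversed martingale in $L^p$ with mean $\theta$.
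Its limit is constant by the Hewitt--Savage zero-one law.
\end{proof}

\begin{Rem}
(i) For the Cauchy distribution, $G_n\in L^p$ for all $p<n$, and by Theorem \ref{lower} no unbiased estimator is in $L^n$.
The sample sizes $2$ for unbiasedness and $3$ for finite variance, both reached by $G_n$, are the least possible.
A translation-equivariant unbiased estimator, such as the maximum likelihood estimator, is not even in $L^{n-1}$.\\
(ii) In the Cauchy case the density of $\log|X_1|$ is comparable to $e^{-|y|}$, so $P_\theta(|G_n|>t)$ is of order $t^{-n}(\log t)^{n-1}$.
By Theorems \ref{lower} and \ref{upper}, this order can be improved by the logarithmic factor and by no more.
The power means of \cite{AOO3} with exponent in $(-1,0)$ and no shift also remove this factor, since they are bounded by a multiple of $\min_j|X_j|$.\\
(iii) The estimator $\widehat\sigma$ in Proposition \ref{two} takes negative values.
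Under Assumption \ref{ass}, this is unavoidable whenever $(n-1)\alpha<1$.
Suppose that $T\ge0$ is unbiased for $\sigma$.
If $|x_1-\mu|\le\sigma\le1$, then the density of $X_k$ at $x_k$ is at least $c\sigma^\alpha w(x_k-x_1)$.
Integrating $E_\theta[T]=\sigma$ over $|\mu|\le L+1$, we obtain
\[ (2L+2)\sigma\ge c\,\sigma^{(n-1)\alpha}\int_{|x_1|\le L}T(x)\prod_{k=2}^nw(x_k-x_1)\,dx. \]
Letting $\sigma\to+0$ for each $L$ gives $T=0$ almost everywhere, a contradiction.\\
(iv) Theorem \ref{lower} also applies to all Student distributions, and to the skewed stable distributions with two heavy tails.
Apart from the Cauchy case and the moment bound in Example \ref{student}, we have not shown that it is sharp for them.
\end{Rem}

\end{document}
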